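\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem*{thmnonumber}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\olom}{\overline{\Omega}}
\newcommand{\f}{\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\AC}{\mathrm{AC}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\points}{\mathcal{C}_{\alpha,\beta}}
\DeclareMathOperator{\ext}{Ext}
\DeclareMathOperator{\dive}{div}

\title[Extremal points of the Benamou--Brenier ball]{On the extremal points of the Benamou--Brenier ball:\\ a short proof without the superposition principle}
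\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In this paper we give a short proof of a theorem of Bredies, Carioni, Fanzon and Romero: the nonzero extremal points of the unit ball of the Benamou--Brenier energy, with or without an added mass term, are point masses moving along absolutely continuous curves. The original proof rests on Ambrosio's superposition principle. Ours uses instead the Hahn--Banach theorem and one inequality, obtained by testing the continuity equation with an absolute value. As an application, we recover the superposition principle from the characterization.
\end{abstract}

\maketitle

\section{Introduction}

Optimal transport asks for the cheapest way of moving one distribution of mass onto another. For the quadratic cost, Benamou and Brenier \cite{bb} recast this question as a problem of fluid mechanics. Given a bounded domain $\Omega\subset\R^d$, one looks for a density $\rho\geq0$ and a momentum $m=v\rho$ on $X:=(0,1)\times\olom$ which join the two distributions, satisfy the continuity equation
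\begin{equation}\label{intro:cont}
\partial_t\rho+\dive m=0\,,
\end{equation}
and have the least kinetic energy
\[
B(\rho,m)=\frac12\int_X|v|^2\,d\rho\,.
\]
The same energy, with the initial and final distributions left free, serves as a regularizer for dynamic inverse problems \cite{bf}. There one considers, for $\alpha\geq0$ and $\beta>0$, the functional
\[
J_{\alpha,\beta}(\rho,m):=\beta B(\rho,m)+\alpha\|\rho\|_{\M(X)}
\]
on the solutions of \eqref{intro:cont}, and its unit ball $C_{\alpha,\beta}:=\{J_{\alpha,\beta}\leq1\}$.

\smallskip

Our purpose is to give a direct proof of the following result of Bredies, Carioni, Fanzon and Romero \cite{bcfr} (see Theorem \ref{thm:extremal}).

\begin{thmnonumber}
Let $\alpha\geq0$, $\beta>0$. A pair $(\rho,m)$ is an extremal point of $C_{\alpha,\beta}$ if and only if either $(\rho,m)=(0,0)$, or
\[
\rho=a_\gamma\,dt\otimes\delta_{\gamma(t)}\,,\qquad m=\dot\gamma\,\rho\,,\qquad
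a_\gamma=\left(\frac\beta2\int_0^1|\dot\gamma(t)|^2\,dt+\alpha\right)^{-1}<+\infty\,,
\]
for an absolutely continuous curve $\gamma\colon[0,1]\to\olom$ with $\dot\gamma\in L^2$.
\end{thmnonumber}

The difficulty is to show that an extremal point cannot have mass in two places at the same time. In \cite{bcfr} this is deduced from the superposition principle \cite{ambrosio}, \cite[Theorem 8.2.1]{ags}, which represents $\rho$ by a measure on the integral curves of $v$. That measure is then split in two, with an additional argument when $\alpha=0$. Most of the work lies in the superposition principle itself. Its proof in \cite{ags} regularizes the equation, represents the regularized solution by a flow, establishes tightness on a space of curves, and passes to the limit in an ODE whose field is only measurable. One can also reach it through Smirnov's decomposition of currents \cite{smirnov,st}, a result of comparable depth. Later characterizations for related energies \cite{bcf,cl} rely on superposition principles as well, and we know of no earlier proof of the Theorem that avoids one.

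Our argument uses only the weak form of \eqref{intro:cont}. Write $\rho=a\,dt\otimes\rho_t$ with probability measures $\rho_t$, and set $D\f:=\partial_t\f+v\cdot\nabla\f$. Testing the equation with smoothed absolute values gives
\begin{equation}\label{intro:key}
a\int_{\olom}|u(s,\cdot)|\,d\rho_s\leq\big\|\one_{\{t<s\}}Du-D\f\big\|_{L^1_\rho}
\end{equation}
for a.e.~time $s$ and all test functions $u,\f$. If $(\rho,m)$ is extremal, the Hahn--Banach theorem shows that every function of zero $\rho$-mean is a limit in $L^1_\rho$ of functions $D\f$. Now $\one_{\{t<s\}}Du$ has zero $\rho$-mean exactly when $u(s,\cdot)$ has zero $\rho_s$-mean. By \eqref{intro:key}, every such $u(s,\cdot)$ vanishes $\rho_s$-a.e., so $\rho_s$ is a Dirac mass. The full proof, in Sections \ref{sec:setting} and \ref{sec:char}, needs only basic real analysis, disintegration and the Hahn--Banach theorem. It involves no flows, no measures on curves and no compactness argument, and it treats $\alpha=0$ and $\alpha>0$ together.

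Both ingredients have classical origins. The link between extremality of a measure and density of a subspace in $L^1$ is due to Douglas \cite{douglas}, and goes back to Naimark's work on the moment problem. For Fokker--Planck equations, a dense range condition in $L^1$ is used to prove uniqueness in \cite{bdr}, and extremality is identified with a restricted uniqueness property in \cite[Lemma 3.5]{rr}. Testing with a smoothed absolute value is the usual way to prove that a diffusion operator is dissipative in $L^1$, see for instance \cite{eberle}. Our contribution is to apply this estimate on the two sides of a time slice, which gives \eqref{intro:key}, and to combine it with Douglas's argument. The proof of the easy inclusion is a shortened version of the one in \cite{bcfr}.

\smallskip

The Theorem matters in applications because extremal points are the atoms of sparse solutions to inverse problems with finite-dimensional data \cite{boyer,bc,bcfr}, and several optimization methods are built on these atoms \cite{acz,gcg}. The present proof allows one more application. In Section \ref{sec:application} we reverse the order of \cite{bcfr} and derive the superposition principle on $\olom$ from the Theorem. The idea of obtaining such decompositions from Choquet's theorem was carried out for planar divergence-free measures by Bonicatto and Gusev \cite{bg}, following a remark in \cite{smirnov}.

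\section{Mathematical setting and preliminaries}\label{sec:setting}

We work in the setting of \cite{bcfr}. Let $\Omega\subset\R^d$, $d\geq1$, be a bounded open domain and $X:=(0,1)\times\olom$. Let $\M:=\M(X)\times\M(X;\R^d)$ be the space of pairs formed by a scalar and a vector bounded Borel measure on $X$. The space of test functions $\T=C_c^\infty(X)$ consists of the restrictions to $X$ of the smooth functions on $\R\times\R^d$ that vanish for $t$ outside a compact subset of $(0,1)$. They need not vanish on $\partial\Omega$. We denote by $\mathcal D$ the set of pairs $(\rho,m)\in\M$ such that
\begin{equation}\label{eq:weak}
\int_X\partial_t\f\,d\rho+\int_X\nabla\f\cdot dm=0\qquad\text{for all }\f\in\T\,.
\end{equation}

Define $\Psi\colon\R\times\R^d\to[0,+\infty]$ by $\Psi(r,z):=|z|^2/(2r)$ for $r>0$, $\Psi(0,0):=0$, and $\Psi:=+\infty$ elsewhere. The Benamou--Brenier energy is
\[
B(\rho,m):=\int_X\Psi\left(\frac{d\rho}{d\lambda},\frac{dm}{d\lambda}\right)d\lambda\,,
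\]
where $\lambda$ is any bounded positive measure with $\rho,m\ll\lambda$. The choice is irrelevant by the homogeneity of $\Psi$. For $\alpha\geq0$, $\beta>0$ we set $J_{\alpha,\beta}(\rho,m):=\beta B(\rho,m)+\alpha\|\rho\|_{\M(X)}$ on $\mathcal D$, and $J_{\alpha,\beta}:=+\infty$ on $\M\smallsetminus\mathcal D$.

If $B(\rho,m)$ is finite, then so is its integrand $\lambda$-a.e. This forces $\rho\geq0$ and $m\ll\rho$, so we may take $\lambda=\rho$. Hence $J_{\alpha,\beta}(\rho,m)<+\infty$ if and only if $\rho\geq0$, $m=v\rho$ for a Borel field $v\in L^2_\rho(X;\R^d)$, and
\begin{equation}\label{eq:D}
\int_XD\f\,d\rho=0\quad\text{for all }\f\in\T\,,\qquad\text{where}\quad D\f:=\partial_t\f+v\cdot\nabla\f\,.
\end{equation}
We call such pairs \emph{admissible}. Their energy is
\begin{equation}\label{eq:J}
J_{\alpha,\beta}(\rho,m)=\int_Xw\,d\rho\,,\qquad\text{where}\quad w:=\frac\beta2|v|^2+\alpha\,.
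\end{equation}

Let $\Gamma$ be the set of absolutely continuous curves $\gamma\colon[0,1]\to\olom$ with $\dot\gamma\in L^2$. For $\gamma\in\Gamma$ the pair
\[
\mu_\gamma:=\big(dt\otimes\delta_{\gamma(t)}\,,\ \dot\gamma(t)\,dt\otimes\delta_{\gamma(t)}\big)
\]
is admissible, since for it \eqref{eq:D} reads $\int_0^1\frac{d}{dt}\f(t,\gamma(t))\,dt=0$.

The next lemma collects standard facts, whose proof we include.

\begin{lem}[Properties of time slices]\label{lem:slices}
Let $(\rho,m)\neq(0,0)$ be admissible, so that $a:=\rho(X)>0$. Then:
\begin{enumerate}
\item[i)] $\rho=a\,dt\otimes\rho_t$ for a Borel family of probability measures $\rho_t$ on $\olom$;
\item[ii)] there is a set $I\subset(0,1)$ of full measure such that, for all $s\in I$ and all $\f\in\T$,
\begin{equation}\label{eq:slice}
a\int_{\olom}\f(s,\cdot)\,d\rho_s=\int_{\{t<s\}}D\f\,d\rho=-\int_{\{t>s\}}D\f\,d\rho\,;
\end{equation}
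\item[iii)] if $\rho_t=\delta_{\gamma(t)}$ for a.e.~$t$, then, after changing $\gamma$ on a null set, $\gamma\in\Gamma$ and $(\rho,m)=a\mu_\gamma$.
\end{enumerate}
\end{lem}

\begin{proof}
Testing \eqref{eq:D} with $\psi(t)$, for $\psi\in C_c^\infty((0,1))$, shows that the time marginal of $\rho$ has zero distributional derivative. It therefore equals $a\,dt$, and i) is the disintegration of $\rho$ with respect to this marginal \cite[Theorem 2.28]{afp}.

Let $\f\in C^\infty(\R\times\R^d)$. Testing \eqref{eq:D} with $\psi(t)\f(t,x)$ gives
\begin{equation}\label{eq:derivative}
\frac{d}{dt}\int_{\olom}\f(t,\cdot)\,d\rho_t=\int_{\olom}D\f(t,\cdot)\,d\rho_t
\end{equation}
as distributions on $(0,1)$. The right-hand side is in $L^2((0,1))$ by Jensen's inequality. If $\f\in\T$, integrating \eqref{eq:derivative} from $0$ and from $1$ yields \eqref{eq:slice} for a.e.~$s$. One null set serves for all $\f$, because $\T$ is separable in the $C^1$ norm and, for fixed $s$, each term of \eqref{eq:slice} is continuous in that norm. This proves ii).

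In case iii), formula \eqref{eq:derivative} with $\f=x_1,\dots,x_d$ says that $\gamma$ has weak derivative $v(\cdot,\gamma(\cdot))\in L^2$. Its continuous representative takes values in the closed set $\olom$, so it belongs to $\Gamma$, and $m=v\rho=\dot\gamma\rho$.
\end{proof}

\section{Characterization of extremal points}\label{sec:char}

Fix $\alpha\geq0$, $\beta>0$, and consider the ball
\[
C_{\alpha,\beta}:=\{(\rho,m)\in\M\,\colon\,J_{\alpha,\beta}(\rho,m)\leq1\}\,.
\]
A point $\mu\in C_{\alpha,\beta}$ is \emph{extremal} if $\mu=\theta\mu^1+(1-\theta)\mu^2$, with $\mu^1,\mu^2\in C_{\alpha,\beta}$ and $\theta\in(0,1)$, implies $\mu^1=\mu^2=\mu$. We write $\ext(C_{\alpha,\beta})$ for the set of these points.

\begin{definition}[Normalized curves]
For $\gamma\in\Gamma$ let
\[
a_\gamma:=\frac{1}{J_{\alpha,\beta}(\mu_\gamma)}=\left(\frac\beta2\int_0^1|\dot\gamma(t)|^2\,dt+\alpha\right)^{-1}\in(0,+\infty]\,,
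\]
and set $\points:=\{a_\gamma\mu_\gamma\,\colon\,\gamma\in\Gamma,\ a_\gamma<+\infty\}$.
\end{definition}

The value $a_\gamma=+\infty$ occurs exactly when $\alpha=0$ and $\gamma$ is constant.

\begin{thm}[\cite{bcfr}]\label{thm:extremal}
For all $\alpha\geq0$ and $\beta>0$,
\[
\ext(C_{\alpha,\beta})=\{(0,0)\}\cup\points\,.
\]
\end{thm}

We prove Theorem \ref{thm:extremal} in Section \ref{subsec:proof}, after establishing the inequality that takes the place of the superposition principle.

\subsection{The slice inequality}

\begin{lem}\label{lem:key}
Let $(\rho,m)\neq(0,0)$ be admissible, and let $a$, $\rho_t$, $I$ be as in Lemma \ref{lem:slices}. For all $s\in I$ and $u,\f\in\T$,
\begin{equation}\label{eq:key}
a\int_{\olom}|u(s,\cdot)|\,d\rho_s\leq\big\|\one_{\{t<s\}}Du-D\f\big\|_{L^1_\rho}\,.
\end{equation}
\end{lem}

\begin{proof}
For $\zeta\in\T$ and $\e>0$, the function $\zeta_\e:=\sqrt{\zeta^2+\e^2}-\e$ belongs to $\T$. It satisfies $|D\zeta_\e|\leq|D\zeta|$ by the chain rule, and $\zeta_\e\to|\zeta|$ uniformly as $\e\to0$. Inserting $\zeta_\e$ in \eqref{eq:slice} and letting $\e\to0$, we get
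\[
a\int_{\olom}|\zeta(s,\cdot)|\,d\rho_s\leq\min\left\{\int_{\{t<s\}}|D\zeta|\,d\rho\,,\ \int_{\{t>s\}}|D\zeta|\,d\rho\right\}.
\]
Use the first bound for $\zeta=u-\f$ and the second for $\zeta=\f$. Since $|u|\leq|u-\f|+|\f|$,
\[
a\int_{\olom}|u(s,\cdot)|\,d\rho_s\leq\int_{\{t<s\}}|Du-D\f|\,d\rho+\int_{\{t>s\}}|D\f|\,d\rho\,,
\]
which is \eqref{eq:key}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:extremal}}\label{subsec:proof}
We treat the two inclusions in turn.

\medskip
\noindent\textit{Part 1:} $\{(0,0)\}\cup\points\subset\ext(C_{\alpha,\beta})$.
\smallskip

\noindent Let $(\rho,m)\in\{(0,0)\}\cup\points$. Its energy is $0$ or $1$, so it lies in $C_{\alpha,\beta}$. Suppose that
\[
(\rho,m)=\theta(\rho^1,m^1)+(1-\theta)(\rho^2,m^2)\,,\qquad(\rho^j,m^j)\in C_{\alpha,\beta}\,,\quad\theta\in(0,1)\,.
\]
Recall that $\rho^j\geq0$ and $m^j\ll\rho^j$. If $(\rho,m)=(0,0)$, both pairs must therefore vanish.

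If $(\rho,m)=a_\gamma\mu_\gamma$, positivity implies that each $\rho^j$ is concentrated on the graph of $\gamma$. Hence $(\rho^j,m^j)=a_j\mu_\gamma$ with $a_j:=\rho^j(X)$: this is trivial if $a_j=0$, and follows from Lemma \ref{lem:slices}~iii) otherwise. The bound $J_{\alpha,\beta}(\rho^j,m^j)\leq1$ now reads $a_j\leq a_\gamma$. As $\theta a_1+(1-\theta)a_2=a_\gamma$, we conclude that $a_1=a_2=a_\gamma$.

\medskip
\noindent\textit{Part 2:} $\ext(C_{\alpha,\beta})\subset\{(0,0)\}\cup\points$.
\smallskip

\noindent Let $(\rho,m)\neq(0,0)$ be extremal, with $m=v\rho$. Then
\begin{equation}\label{eq:one}
J_{\alpha,\beta}(\rho,m)=\int_Xw\,d\rho=1\,,
\end{equation}
since otherwise both pairs $(1\pm\e)(\rho,m)$ would lie in $C_{\alpha,\beta}$ for small $\e>0$.

\medskip
\noindent\textit{Claim:} every $h\in L^1_\rho(X)$ with $\int_Xh\,d\rho=0$ lies in the $L^1_\rho$-closure of $\{D\f\,\colon\,\f\in\T\}$.
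\medskip

\noindent\textit{Proof of Claim:} The dual of $L^1_\rho$ is $L^\infty_\rho$. By the Hahn--Banach theorem it thus suffices to show that any $f\in L^\infty_\rho(X)$ with
\begin{equation}\label{eq:annihilator}
\int_Xf\,D\f\,d\rho=0\qquad\text{for all }\f\in\T
\end{equation}
is constant $\rho$-a.e., for then $\int_Xfh\,d\rho=0$. Set
\[
g:=\e\left(f-\int_Xfw\,d\rho\right),
\]
with $\e>0$ so small that $|g|\leq1/2$ holds $\rho$-a.e. The two pairs $\big((1\pm g)\rho,(1\pm g)m\big)$ have a positive first component and velocity $v$. They solve the continuity equation by \eqref{eq:D} and \eqref{eq:annihilator}. Moreover $\int_Xgw\,d\rho=0$ by \eqref{eq:one}, so \eqref{eq:J} shows that both have energy
\[
\int_X(1\pm g)\,w\,d\rho=1\,.
\]
Thus they belong to $C_{\alpha,\beta}$, and their midpoint is $(\rho,m)$. Extremality gives $g=0$ $\rho$-a.e., which proves the Claim.

\medskip

Let $a$, $\rho_t$, $I$ be as in Lemma \ref{lem:slices}. Fix $s\in I$ and let $b:=\int_{\olom}x\,d\rho_s(x)$ be the barycenter of $\rho_s$. For $i\in\{1,\dots,d\}$ take
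\[
u(t,x):=\psi(t)(x_i-b_i)\,,\qquad\text{where }\psi\in C_c^\infty((0,1))\,,\ \psi(s)=1\,.
\]
By \eqref{eq:slice}, the function $h:=\one_{\{t<s\}}Du\in L^1_\rho(X)$ satisfies
\[
\int_Xh\,d\rho=a\int_{\olom}(x_i-b_i)\,d\rho_s(x)=0\,.
\]
Lemma \ref{lem:key} and the Claim then give
\[
a\int_{\olom}|x_i-b_i|\,d\rho_s(x)\leq\inf_{\f\in\T}\|h-D\f\|_{L^1_\rho}=0\,.
\]
This holds for each $i$, so $\rho_s=\delta_b$. Since $s\in I$ was arbitrary, Lemma \ref{lem:slices}~iii) yields $(\rho,m)=a\mu_\gamma$ for some $\gamma\in\Gamma$. Finally $aJ_{\alpha,\beta}(\mu_\gamma)=1$ by \eqref{eq:one}, that is, $a_\gamma=a<+\infty$. Hence $(\rho,m)\in\points$. \qed

\section{Application to the superposition principle}\label{sec:application}

The proof of Theorem \ref{thm:extremal} is complete, and nothing in this section is needed for it. We now show that the superposition principle on $\olom$, the main tool of \cite{bcfr}, follows from the theorem. We regard $\Gamma$ as a closed subset of $H^1((0,1);\R^d)$, hence as a Polish space, and write $e_t(\gamma):=\gamma(t)$. A curve of measures $t\mapsto\rho_t$ is \emph{narrowly continuous} if $t\mapsto\int_{\olom}\eta\,d\rho_t$ is continuous for each $\eta\in C(\olom)$.

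\begin{cor}\label{cor:superposition}
Let $(\rho_t)_{t\in[0,1]}$ be a narrowly continuous curve of probability measures on $\olom$, let $\rho:=dt\otimes\rho_t$, and let $v\in L^2_\rho(X;\R^d)$ be a Borel field with $(\rho,v\rho)\in\mathcal D$. Then there is a Borel probability measure $\sigma$ on $\Gamma$ such that $\rho_t=(e_t)_\#\sigma$ for all $t\in[0,1]$, and $\sigma$-a.e.~$\gamma$ satisfies $\dot\gamma(t)=v(t,\gamma(t))$ for a.e.~$t$.
\end{cor}

We use three classical results.
\begin{enumerate}
\item[i)] (Reshetnyak \cite[Theorem 2.38]{afp}.) If $F\colon\R^k\to[0,+\infty]$ is convex, positively one-homogeneous and lower semicontinuous, then $\nu\mapsto\int F(d\nu/d|\nu|)\,d|\nu|$ is sequentially weakly* lower semicontinuous on the bounded $\R^k$-valued measures on an open subset of a Euclidean space.
\item[ii)] (Choquet \cite[Section 3]{phelps}.) Every point of a metrizable compact convex subset $K$ of a locally convex space is the barycenter of a Borel probability measure concentrated on $\ext(K)$.
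\item[iii)] (Lusin--Souslin \cite[Theorem 15.1]{kechris}.) A continuous injection between Polish spaces maps Borel sets to Borel sets.
\end{enumerate}

\begin{proof}[Proof of Corollary \ref{cor:superposition}]
Take $\alpha=1$, $\beta=2$, and give $\M$ its weak* topology as the dual of the separable space $C_0(X;\R^{1+d})$. The ball $C_{1,2}$ is convex because $\Psi$ is convex, and it is bounded by \eqref{eq:J}. It is sequentially closed, since $\mathcal D$ is closed and i), applied on $(0,1)\times\R^d$, shows that the energy is sequentially lower semicontinuous. Hence $C_{1,2}$ is compact and metrizable.

Set $m:=v\rho$ and $E:=J_{1,2}(\rho,m)=1+\int_X|v|^2\,d\rho$. By ii), $(\rho,m)/E$ is the barycenter of a probability measure on $\ext(C_{1,2})$. The map $\gamma\mapsto a_\gamma\mu_\gamma$ is continuous and injective on $\Gamma$, and by Theorem \ref{thm:extremal} its image is $\ext(C_{1,2})\smallsetminus\{(0,0)\}$. By iii) its inverse is Borel. Discarding the mass at $(0,0)$ and pulling back, we obtain a measure $\pi$ on $\Gamma$ with $\pi(\Gamma)\leq1$. The measure $d\sigma:=Ea_\gamma\,d\pi$ then satisfies
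\begin{equation}\label{eq:choquet}
(\rho,m)=\int_\Gamma\mu_\gamma\,d\sigma(\gamma)\,,\qquad
\int_\Gamma\left(1+\int_0^1|\dot\gamma|^2\,dt\right)d\sigma(\gamma)\leq1+\int_X|v|^2\,d\rho\,.
\end{equation}

The identity in \eqref{eq:choquet} says that $\rho$ and $m$ are the images of $dt\otimes\sigma$ and $\dot\gamma(t)\,dt\otimes\sigma$ under $(t,\gamma)\mapsto(t,\gamma(t))$. Here $\dot\gamma(t)$ has a jointly Borel version, being a limit of difference quotients. It follows that $\sigma(\Gamma)=1$ and $\rho_t=(e_t)_\#\sigma$ for a.e.~$t$, hence for all $t$ by narrow continuity of both sides. It also follows that
\[
\int_\Gamma\int_0^1|v(t,\gamma(t))|^2\,dt\,d\sigma=\int_X|v|^2\,d\rho=\int_Xv\cdot dm=\int_\Gamma\int_0^1v(t,\gamma(t))\cdot\dot\gamma(t)\,dt\,d\sigma\,,
\]
where the last integral converges absolutely by the Cauchy--Schwarz inequality. Expanding the square and using the inequality in \eqref{eq:choquet}, we conclude that
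\[
\int_\Gamma\int_0^1|\dot\gamma(t)-v(t,\gamma(t))|^2\,dt\,d\sigma=\int_\Gamma\int_0^1|\dot\gamma|^2\,dt\,d\sigma-\int_X|v|^2\,d\rho\leq0\,.\qedhere
\]
\end{proof}

\end{document}
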